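# A ONE-POTENTIAL PROOF FOR ONLINE CONVEX OPTIMISATION WITH PERTURBED CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## Dynamic Regret and Constraint Violation

### 1 Introduction

In round $t$, a player picks $x_t$ from a convex set $C\subset\mathbb R^n$, and only then learns a convex cost $f_t$ and a perturbation $b_t\in\mathbb R^m$. Let $g:\mathbb R^n\to\mathbb R^m$ have convex components, and write $h_t=g+b_t$. The player competes with any sequence $z_t\in C$ satisfying $h_t(z_t)\le0$. The dynamic regret and the constraint violation are

$$R_d(T)=\sum_{t=1}^T\big(f_t(x_t)-f_t(z_t)\big),\qquad V(T)=\Big\|\Big[\sum_{t=1}^Th_t(x_t)\Big]^+\Big\|.$$

Mittal [1] studies the following version of the algorithm of Valls, Iosifidis, Leith and Tassiulas [2]. Start from $x_1\in C$ and $y_1=0$, take positive non-increasing step sizes $\rho_t$, and set

$$x_{t+1}=\arg\min_{u\in C}\Big\{\langle f_t'(x_t),u\rangle+\langle y_t,h_t(u)\rangle+\tfrac1{\rho_t}B_\psi(u,x_t)\Big\},\tag{1}$$

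$$y_{t+1}=\arg\max_{v\in\mathbb R^m_+}\Big\{\langle v,h_t(x_{t+1})\rangle-\tfrac1{\rho_t}B_\varphi(v,y_t)\Big\}.\tag{2}$$

Here $B_\omega(u,v)=\omega(u)-\omega(v)-\langle\nabla\omega(v),u-v\rangle$. The main theorem of [1] (equations (9) and (10) there) assumes bounded data, Slater's condition, and smooth, strongly convex $\psi,\varphi$. It states that

$$R_d(T)\le\frac{L_\psi D^2}{2\rho_1}+\sum_{t=1}^T\frac{K\|z_{t+1}-z_t\|}{\rho_{t+1}}+2\Big(\frac{F_*^2}{\sigma_\psi}+\frac{G_*^2}{\sigma_\varphi}\Big)\sum_{t=1}^T\rho_t+\frac{L_\varphi E^2}{2\rho_T},\tag{3}$$

$$V(T)\le G+\frac{L_\varphi E}{2\rho_T},\tag{4}$$

where $E$ is the bound on $\|y_t\|$ obtained in [2] for $\rho_t=t^{-\epsilon}$. Under the assumptions of Section 2, we prove bounds of this form for all non-increasing step sizes. When $\rho_1\le1$, they imply (3) and (4) with exactly these constants.

The difficult step is the bound on $\|y_t\|$. It is imported in [1] from [2, Section B.2], which follows the dual iterates over several rounds at a time. Neely and Yu [3, Theorem 2] also use a window of rounds, for a related algorithm. Threshold arguments that look at a single round are classical [4], [5, Lemma 9], but applied to $\|y_t\|$ alone they would give only $O(1/\rho_t)$ here. Yu, Lee and Lee [6] avoid Slater's condition, with a different algorithm and an extra logarithm in the violation.

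Our observation is that the threshold argument should be applied to the sum of the dual potential and the primal distance to the Slater point. This sum cannot increase while $\|y_t\|$ is large, and it is small whenever $\|y_t\|$ is small. No windows, bounds on dual increments or optimal multipliers are needed. The same potential gives the regret, so the primal and dual regrets need not be analysed separately.

The other ingredients are known. Lemma 1 is a Bregman form of the drift inequality in [3, Lemmas 4 and 5], and its proof uses the three-point identity of Chen and Teboulle [7]. The treatment of moving comparators adapts Zinkevich's [8].

The second part removes the violation by tightening the constraints. The third part concerns the distributed extension in [1]. Some of the bounds claimed there are false, so we prove a corrected version and give counterexamples.

### 2 Assumptions

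The norm on $\mathbb R^n$ is arbitrary, the norm on $\mathbb R^m$ is any $\ell_p$ norm, and $\|\cdot\|_*$ denotes the dual norm. Vector inequalities are componentwise.

**Bounded set** $C$ is compact and convex, with diameter at most $D$.

**Bounded subgradients and constraints** On $C$ we have $\|f_t'\|_*\le F_*$, $\|h_t\|_*\le G_*$ and $\|h_t\|\le G$ for all $t$.

**Slater's condition** Some $x^\circ\in C$ and $\eta>0$ satisfy $h_t(x^\circ)\le-\eta\mathbf 1$ for all $t$.

**Bregman functions** For $\omega=\psi$ on $C$ and $\omega=\varphi$ on $\mathbb R^m_+$,

$$\tfrac{\sigma_\omega}2\|u-v\|^2\le B_\omega(u,v)\le\tfrac{L_\omega}2\|u-v\|^2,\qquad\sigma_\omega>0.$$

On $C$ we have $\|\nabla\psi\|_*\le K$ and $\|\nabla\psi(u)-\nabla\psi(v)\|_*\le L_\psi\|u-v\|$. Finally, $\|\nabla\varphi(u)-\nabla\varphi(v)\|\le L_\varphi\|u-v\|$. This last form of smoothness is the one used in [1], and it is the usual one for the Euclidean norm.

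### 3 Lemmas and Proofs

Define the potential

$$\Phi_t(u)=B_\psi(u,x_t)+B_\varphi(0,y_t)$$

and the constants

$$\Omega=\frac{L_\psi D^2}2,\qquad a=F_*D+\frac{\rho_1G_*^2}{2\sigma_\varphi},\qquad M=\Omega+\frac{L_\varphi a^2}{2\eta^2}+\rho_1a,$$

$$Y=\sqrt{2M/\sigma_\varphi},\qquad c=\frac{F_*^2}{2\sigma_\psi}+\frac{G_*^2}{2\sigma_\varphi}.$$

#### 3.1 Lemma 1

*For every $u\in C$,*

$$\Phi_{t+1}(u)-\Phi_t(u)\le\rho_t\langle f_t'(x_t),u-x_{t+1}\rangle+\rho_t\langle y_t,h_t(u)\rangle-B_\psi(x_{t+1},x_t)+\frac{\rho_t^2G_*^2}{2\sigma_\varphi}.\tag{5}$$

**Proof:** Let $\theta$ be convex, and let $v^+$ minimise $\theta+B_\omega(\cdot,v_0)$ over a convex set. For $v$ in that set, first-order optimality gives

$$\theta(v^+)-\theta(v)\le\langle\nabla\omega(v^+)-\nabla\omega(v_0),v-v^+\rangle=B_\omega(v,v_0)-B_\omega(v,v^+)-B_\omega(v^+,v_0).\tag{6}$$

Apply this to (1) with $v=u$ and to (2) with $v=0$, and add the two inequalities. The result is (5) with its last term replaced by

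$$\rho_t\langle y_{t+1}-y_t,h_t(x_{t+1})\rangle-B_\varphi(y_{t+1},y_t).$$

With $s=\|y_{t+1}-y_t\|$, this is at most $\rho_tG_*s-\sigma_\varphi s^2/2\le\rho_t^2G_*^2/(2\sigma_\varphi)$. ∎

#### 3.2 Lemma 2

*For all $t$ we have $\Phi_t(x^\circ)\le M$. Hence $B_\varphi(0,y_t)\le M$ and $\|y_t\|\le Y$.*

**Proof:** Since $y_t\ge0$, we have $\langle y_t,h_t(x^\circ)\rangle\le-\eta\|y_t\|$. So (5) gives

$$\Phi_{t+1}(x^\circ)\le\Phi_t(x^\circ)+\rho_t\big(a-\eta\|y_t\|\big).$$

If $\|y_t\|\ge a/\eta$, the potential does not increase. Otherwise $\Phi_t(x^\circ)\le\Omega+L_\varphi a^2/(2\eta^2)$, and it increases by at most $\rho_1a$. In both cases

$$\Phi_{t+1}(x^\circ)\le\max\{\Phi_t(x^\circ),M\}.\tag{7}$$

Since $\Phi_1(x^\circ)\le\Omega\le M$, the claim follows by induction. ∎

#### 3.3 Theorem 1

*Under the assumptions of Section 2, for every $T$ and all $z_t\in C$ with $h_t(z_t)\le0$,*

$$\boxed{R_d(T)\le\frac{4M}{\rho_T}+K\sum_{t=1}^{T-1}\frac{\|z_{t+1}-z_t\|}{\rho_t}+c\sum_{t=1}^T\rho_t,\qquad V(T)\le G+\frac{2L_\varphi Y}{\rho_T}.}\tag{8}$$

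**Proof:** Both bounds use Abel summation. With $1/\rho_0:=0$, any vectors $p_t$ satisfy

$$\Big\|\sum_{t=1}^T\frac{p_{t+1}-p_t}{\rho_t}\Big\|=\Big\|\sum_{t=1}^T\Big(\frac1{\rho_t}-\frac1{\rho_{t-1}}\Big)(p_{T+1}-p_t)\Big\|\le\frac{\max_t\|p_{T+1}-p_t\|}{\rho_T}.\tag{9}$$

*Violation.* Every coordinate of $v$ may be increased in (2), so the gradient of the objective at $y_{t+1}$ is nonpositive:

$$h_t(x_{t+1})\le\frac{\nabla\varphi(y_{t+1})-\nabla\varphi(y_t)}{\rho_t}.\tag{10}$$

Regroup the terms of $h_t=g+b_t$, and apply (9) and Lemma 2:

$$\sum_{t=1}^Th_t(x_t)=h_T(x_1)+\sum_{t=1}^{T-1}h_t(x_{t+1})\le h_T(x_1)+r,\qquad\text{where }\|r\|\le\frac{2L_\varphi Y}{\rho_T}.\tag{11}$$

This gives the bound on $V(T)$.

*Regret.* We may assume $K\le L_\psi D$. Otherwise, replace $\psi$ by $B_\psi(\cdot,x_1)$, which has the same divergence and has gradient of norm at most $L_\psi D$. Thus $\psi$ varies by at most $KD\le2\Omega$ on $C$.

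Take $u=z_t$ in (5). With $s=\|x_{t+1}-x_t\|$, we have

$$\langle f_t'(x_t),z_t-x_{t+1}\rangle\le f_t(z_t)-f_t(x_t)+F_*s,\qquad\rho_tF_*s-\frac{\sigma_\psi s^2}2\le\frac{\rho_t^2F_*^2}{2\sigma_\psi}.$$

Therefore

$$f_t(x_t)-f_t(z_t)\le\frac{\Phi_t(z_t)-\Phi_{t+1}(z_t)}{\rho_t}+c\rho_t+\langle y_t,h_t(z_t)\rangle,\tag{12}$$

and the last term is nonpositive.

Put $z_{T+1}=z_T$ and $p_t=\Phi_t(z_t)-\psi(z_t)$. The function $\Phi_{t+1}-\psi$ is affine with gradient $-\nabla\psi(x_{t+1})$, so

$$\Phi_t(z_t)-\Phi_{t+1}(z_t)\le p_t-p_{t+1}+K\|z_{t+1}-z_t\|.$$

Lemma 2 gives $0\le\Phi_t(z_t)\le\Omega+M$. Any two of the $p_t$ therefore differ by at most $M+3\Omega\le4M$. Now sum (12) and apply (9). ∎

#### 3.4 Corollary

It remains to compare constants. Put $\gamma=G_*^2/\sigma_\varphi$ and $\kappa=L_\varphi/\sigma_\varphi\ge1$. The constant of [2, Theorem 1] is

$$E=\sqrt{\kappa(2\chi/\eta)^2+2\chi/\sigma_\varphi},\qquad\chi=6\gamma+3F_*D+\Omega.$$

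*If $\rho_1\le1$, then*

$$4Y+2G_*/\sigma_\varphi\le E,\tag{13}$$

*and (3) and (4) hold.*

**Proof:** Slater's condition forces $\eta\le G_*$, so $1/\sigma_\varphi\le\kappa\gamma/\eta^2$. Hence

$$Y^2\le\frac\kappa{\eta^2}\big(a^2+2\gamma a+2\gamma\Omega\big)\le\frac\kappa{\eta^2}\big(a+2\gamma+\Omega/2\big)^2.$$

Also $4(a+2\gamma+\Omega/2)\le4F_*D+10\gamma+2\Omega\le2\chi-2\gamma$. Since $E\ge2\sqrt\kappa\,\chi/\eta$ and $\gamma/\eta\ge G_*/\sigma_\varphi$, we obtain (13).

Consequently $2L_\varphi Y\le L_\varphi E/2$ and $4M=2\sigma_\varphi Y^2\le L_\varphi E^2/8$. Each term of (8) is thus at most the corresponding term of (3) or (4). ∎

#### 3.5 Remark

For $\rho_t=t^{-\epsilon}$ with $0\le\epsilon<1$, Theorem 1 gives

$$\boxed{R_d(T)=O\Big(T^\epsilon+T^{1-\epsilon}+\sum_{t=1}^{T-1}t^\epsilon\|z_{t+1}-z_t\|\Big),\qquad V(T)=O(T^\epsilon).}$$

We did not need the assumption in [2] that $\varphi$ is increasing.

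The derivation in [1] uses $1/\rho_{t+1}-1/\rho_t\le0$ and $\|\nabla\varphi(y)\|\le L_\varphi\|y\|/2$, both of which can fail. The bounds (3) and (4) survive because of the slack in (13).

## Zero Constraint Violation

### 1 Introduction

Following Mahdavi, Jin and Yang [9], the note [1] fixes the horizon $T$ and runs the algorithm on the tightened constraints $h_t+\delta\mathbf 1$. We recover its conclusion with the same $\delta$. The comparators may move, and they need only satisfy the original constraints.

### 2 Statement and Proof

#### 2.1 Theorem 2

*Let $\rho_1\le1$. Suppose that $h_t+\delta\mathbf 1$ satisfies the assumptions of the first part, that $E$ is computed from the constants in those assumptions, and that $\delta=L_\varphi E/(2\rho_TT)$. Run (1) and (2) on $h_t+\delta\mathbf 1$. Then, for all $z_t\in C$ with $h_t(z_t)\le0$,*

$$\boxed{\sum_{t=1}^Th_t(x_t)\le0,\qquad R_d(T)\le\frac{L_\varphi E^2}{4\rho_T}+K\sum_{t=1}^{T-1}\frac{\|z_{t+1}-z_t\|}{\rho_t}+c\sum_{t=1}^T\rho_t.}$$

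**Proof:** By (11) and (13), each coordinate of $\sum_t(h_t(x_t)+\delta\mathbf 1)$ is at most

$$G_*+\frac{2L_\varphi Y}{\rho_T}\le\frac{L_\varphi}{\rho_T}\Big(\frac{G_*}{\sigma_\varphi}+2Y\Big)\le\delta T.$$

This proves the first claim.

For the second, let $\tau=\delta/(\delta+\eta)$. The points $(1-\tau)z_t+\tau x^\circ$ satisfy the tightened constraints, and their increments are no longer than those of $z_t$. Since $F_*D/\eta\le E/6$, their total cost exceeds that of the $z_t$ by at most

$$T\delta F_*D/\eta\le L_\varphi E^2/(12\rho_T).$$

Apply Theorem 1 to these points, with $4M\le L_\varphi E^2/8$. ∎

#### 2.2 Remark

The choice of $\delta$ is not circular. Suppose $h_t$ has constants $\eta_0$ and $G_0$ in the roles of $\eta$ and $G_*$. Then $\eta_0\|\mathbf 1\|_*\le G_0$, so $\eta=\eta_0/2$ and $G_*=3G_0/2$ serve for every $\delta\le\eta_0/2$. These values fix $E$. For $\rho_t=t^{-\epsilon}$ with $0\le\epsilon<1$, the resulting $\delta$ is at most $\eta_0/2$ once $T$ is large.

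Equation (15) of [1] uses $b_{t+1}$ in the dual step. The same proof covers that variant for a fixed comparator that is feasible in all rounds. The sum in (11) then splits as $h_1(x_1)+\sum_{t<T}h_{t+1}(x_{t+1})$.

## The Distributed Algorithm with a Consensus Step

### 1 Introduction

There are now $N$ agents. Agent $i$ sees only $f_{i,t}$ and $h_{i,t}=g_i+b_{i,t}$, and it starts from $x_{i,1}\in C$ and $y_{i,1}=0$. It applies (1) and (2) to $(x_{i,t},y_{i,t})$, obtaining $(\hat x_{i,t+1},\hat y_{i,t+1})$, and then averages:

$$(x_{i,t+1},y_{i,t+1})=\sum_jW_{ij}\,(\hat x_{j,t+1},\hat y_{j,t+1}).$$

These are the updates (22), (23), (25) and (26) of [1], with the dynamics matrix $A$ equal to the identity. Write $f_t=\frac1N\sum_if_{i,t}$, and define

$$R_{\rm net}=\frac1N\sum_{i,t}\big(f_t(x_{i,t})-f_t(z_t)\big),\qquad V_{\rm net}=\Big\|\Big[\frac1N\sum_{i,t}h_{i,t}(x_{i,t})\Big]^+\Big\|.$$

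Let $R_{\rm loc}$ be $R_{\rm net}$ with $f_{i,t}$ in place of $f_t$. The consensus estimate below is standard; see Shahrampour and Jadbabaie [10].

### 2 Analysis

**Local assumptions** Every agent satisfies the assumptions of the first part, with common constants and a common $x^\circ$.

**Network** $W$ is doubly stochastic, has a positive diagonal, and has a connected graph.

**Separate convexity** $B_\psi$ and $B_\varphi$ are convex in their second arguments.

#### 2.1 Theorem 3

*Under these assumptions, $\|y_{i,t}\|\le Y$ for all $i$ and $t$, and the following hold for $z_t\in C$.*

*(i) If $h_{i,t}(z_t)\le0$ for all $i,t$, then $R_{\rm loc}$ satisfies the regret bound in (8).*

*(ii) If $\rho_t=t^{-\epsilon}$ with $0\le\epsilon<1$, and $\sum_ih_{i,t}(z_t)\le0$ for all $t$, then*

$$\boxed{R_{\rm net}\le K\sum_{t=1}^{T-1}t^\epsilon\|z_{t+1}-z_t\|+O(T^\epsilon+T^{1-\epsilon}),\qquad V_{\rm net}=O(T^\epsilon+T^{1-\epsilon}).}$$

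*The implied constants may depend on $W$ and on the Lipschitz constants of the $g_i$ on $C$.*

**Proof:** By separate convexity, an agent's potential after averaging is at most the $W$-average of the potentials before averaging. So (7) keeps every agent's potential at $x^\circ$ at most $M$, which gives $\|y_{i,t}\|\le Y$.

Averaging also does not increase the mean potential, because $W$ is doubly stochastic. Take the mean of (12) over the agents and repeat the regret argument with the mean potential. This bounds $R_{\rm loc}$ by the right side of (8) plus

$$S=\frac1N\sum_{i,t}\langle y_{i,t},h_{i,t}(z_t)\rangle.$$

In case (i) we have $S\le0$, which proves (i).

For (ii), take $v=v_0$ in (6) to get $\sigma_\omega\|v^+-v_0\|^2\le\theta(v_0)-\theta(v^+)$. In both updates $\theta$ is $O(\rho_t)$-Lipschitz, since the duals are bounded and the finite convex functions $g_i$ are Lipschitz on $C$. Each local step therefore has length $O(\rho_t)$.

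Let $\Delta_t$ be the Euclidean distance of $(x_{i,t},y_{i,t})_{i\le N}$ from the subspace on which all agents agree. The network assumption gives $\lambda=\|W-\mathbf{11}^\top/N\|_2<1$. Hence $\Delta_{t+1}\le\lambda\Delta_t+O(\rho_t)$, and $\sum_{t\le T}\Delta_t=O(T^{1-\epsilon})$. Replacing each iterate by the mean over the agents now shows that both $R_{\rm net}-R_{\rm loc}$ and $S$ are at most $O(T^{1-\epsilon})$. This proves the regret bound.

Each $\partial_j\varphi$ is concave, because $-\partial_j\varphi$ is the limit as $s\to\infty$ of the convex functions $(B_\varphi(se_j,\cdot)-\varphi(se_j))/s$. So, with $q_t=\frac1N\sum_i\nabla\varphi(y_{i,t})$, inequality (10) gives

$$\frac1N\sum_ih_{i,t}(\hat x_{i,t+1})\le\frac{q_{t+1}-q_t}{\rho_t}.$$

Replacing $\hat x_{i,t+1}$ by $x_{i,t+1}$ costs $O(\Delta_t+\rho_t)$. Summing as in (11) bounds $V_{\rm net}$. ∎

#### 2.2 Remark 1

For $0<\epsilon<1$ and large $T$, tightening again removes the violation. The constants in (ii) are uniform over tightenings $\delta\le\eta/2$. Choose $\delta$ so that $\delta T$ equals the violation bound, and replace $z_t$ by $(1-\delta/\eta)z_t+(\delta/\eta)x^\circ$. Then $V_{\rm net}=0$, and the regret bound grows by $O(\delta T)=O(T^\epsilon+T^{1-\epsilon})$.

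#### 2.3 Remark 2

Theorem 3 is weaker than the distributed claims of [1], which fail in four ways. In the examples, $N=2$, $\psi=\varphi=\frac12\|\cdot\|_2^2$ and $\rho_t=t^{-\epsilon}$.

**(a) $R_{\rm net}$ must depend on $W$, contrary to [1, (29)].** Take $C=[-1,1]$, $h_{i,t}=-1$, $z_t=0$ and $\epsilon=1/2$. Give the agents the costs $(x-1)^2/2$ and $(x+1)^2/2$, and start each at its own minimiser. For fixed $T$, we have $R_{\rm net}\to T/2$ as $W\to I$. The claimed bound is $O(\sqrt T)$ uniformly in $W$.

**(b) $V_{\rm net}=O(T^\epsilon)$, claimed in [1, (32)], fails for $\epsilon<1/2$.** Take $C=[-2,2]$, $W_{ij}=1/2$, $x_{i,1}=0$ and

$$f_{1,t}(x)=-x,\quad f_{2,t}(x)=x,\quad h_{1,t}(x)=2(\rho_t-x),\quad h_{2,t}(x)=-\rho_t-x.$$

The point $2$ is a Slater point. The local steps go to $\rho_t$ and $-\rho_t$, where the respective constraints vanish. So all $x_{i,t}$ and $y_{i,t}$ remain zero, and $V_{\rm net}=\frac12\sum_t\rho_t\ge T^{1-\epsilon}/2$.

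**(c) The dual step must be evaluated at $\hat x_{i,t+1}$.** The pseudocode of Algorithms 1 and 2 in [1] evaluates it at $x_{i,t}$ instead. Take $C=[-1,1]^2$, zero costs, $W_{ij}=1/2$, $x_{i,1}=0$, $\epsilon\le1/2$ and

$$h_{1,t}(u,v)=2+2u-6v,\qquad h_{2,t}(u,v)=2-6u+2v.$$

The point $(1,1)$ is a Slater point. By induction, $x_{i,t}=0$ and $y_{i,t}\ge2(t-1)\rho_t$. Indeed, for $t\ge2$ we then have $\rho_ty_{i,t}\ge1$, so the local steps go to $(-1,1)$ and $(1,-1)$, whose mean is zero. Thus $V_{\rm net}=2T$, with or without tightening.

**(d) A general non-expansive $A$ cannot be allowed.** The choice $A=0$ forces $x_{i,t}=0$ for $t\ge2$, even when $0$ is infeasible.
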